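# Critical Points beyond the Category of Compact Sets

Claude

*Autonomous unpublished manuscript*

**Summary.** – *Consider continuous functionals which are bounded below and satisfy the Palais-Smale condition on a complete, weakly locally contractible metric space. Degiovanni and Marzocchi bound their number of critical points from below by the supremum k of the categories of the compact subsets. For every integer k ≥ 2 and every m with k ≤ m ≤ ∞, we construct a separable space of this kind whose category and least number of critical points both equal m. The space can be an ANR if and only if m ≤ 2k − 1; in particular Hardie's estimate is sharp for every k. For k ≥ 3 we also obtain simply connected complexes of finite type with the same localizations and with categories k and 2k − 1.*

## 1. – Introduction.

Ljusternik-Schnirelman theory was extended to continuous functionals by Degiovanni and Marzocchi [4], through the notion of weak slope. They apply Ekeland's principle in the space of compact subsets of $X$. Accordingly, their lower bound for the number of critical points [4, Theorems (3.9) and (3.10)] is
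$$\kappa(X)=\sup\{\operatorname{cat}_XK:\ K\subseteq X\text{ compact}\}.$$
Here and below a point has category 1. The complete metric space $X$ need not be an absolute neighbourhood retract (ANR). It has only to be *weakly locally contractible*, that is, covered by open sets contractible in $X$.

The deformation theorems of [3] allow one to replace $\kappa(X)$ with $\operatorname{cat}X$. They do not tell how much is gained.

For separable ANRs one has $\operatorname{cat}X\le2\kappa(X)-1$, which is essentially Hardie's estimate for telescopes [6]. Some gain does occur. The space $K(\mathbb Q,1)$ is a telescope of circles, so $\kappa=2$, while its category is 3. Roitberg [14] used phantom maps to obtain the same values on a simply connected complex of finite type (see also [17]).

In all the earlier examples known to us the difference is at most one. In [15] Roitberg reports an unsuccessful attempt to find, for every $k$, simply connected complexes of finite type with the same localizations and with categories $k$ and $2k-1$. Products fail: he shows that the square of his example has category 4 and not 5.

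We determine here all the possible gains on separable spaces with $2\le\kappa(X)<\infty$. On ANRs with $\kappa(X)=k$ the category takes every value from $k$ to $2k-1$, and no other (Theorems (3.1) and (3.5)). In the class considered in [4] it takes every value from $k$ to $\infty$ (Theorem (4.3)). Each example carries a Palais-Smale functional, bounded below, with exactly $\operatorname{cat}X$ critical points. Thus there is a space on which [4] guarantees two critical points, whereas every such functional has infinitely many.

The ANR examples come from the projectivization of a vector bundle which is trivial over compact sets but has a nonzero top Chern class. For $k=2$ this reduces to a cone on a phantom map, as in [14]. The other examples combine the Borsuk-Ulam theorem with a diagonal argument borrowed from dimension theory [16]. We do not treat nonseparable spaces, nor the case $\kappa(X)=1$ outside the class of ANRs.

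As an application, section 5 provides the pairs of complexes sought in [15].

## 2. – Category and towers of cones.

All maps are continuous. As in [4, 5], the category is defined by open coverings.

(2.1) DEFINITION. – For a map $g:Z\to X$, let $\operatorname{cat}g$ be the least number of open sets covering $Z$ on each of which $g$ is homotopic to a constant ($\infty$ if there is no such finite covering). We put $\operatorname{cat}X=\operatorname{cat}\mathrm{id}_X$. For $K\subseteq X$, $\operatorname{cat}_XK$ is the least category of the inclusion in $X$ of an open neighbourhood of $K$.

The following standard facts will be used freely.

(a) The number $\operatorname{cat}g$ depends only on the homotopy class of $g$, and $\operatorname{cat}(g\circ h)\le\min\{\operatorname{cat}g,\operatorname{cat}h\}$. Hence $\operatorname{cat}X$ and $\kappa(X)$ are homotopy invariants and do not increase on passing to a retract.

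(b) If $X$ is path connected and $g$ is null-homotopic on each member of a disjoint family of open sets, then $g$ is null-homotopic on their union.

(c) If $x$ is a cohomology class of $X$ of positive degree and $g^*x^n\ne0$, then $\operatorname{cat}g\ge n+1$.

(d) If $K$ is closed in an ANR $X$, then $\operatorname{cat}_XK$ is the category of the inclusion of $K$ (see [13]).

(2.2) DEFINITION (see [4]). – Let $X$ be a metric space and $f:X\to\mathbb R$ continuous. The *weak slope* $|df|(u)$ is the supremum of the $\sigma\ge0$ for which some map $\mathcal H:B(u,\delta)\times[0,\delta]\to X$, with $\delta>0$, satisfies
$$d(\mathcal H(w,s),w)\le s,\qquad f(\mathcal H(w,s))\le f(w)-\sigma s .$$
The point $u$ is *critical* if $|df|(u)=0$. We call $f$ *admissible* if it is bounded below and satisfies the Palais-Smale condition: every sequence $(u_h)$ with $f(u_h)$ bounded and $|df|(u_h)\to0$ has a convergent subsequence.

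In [4, Theorem (3.9)] the Palais-Smale condition is not required at the level $\sup f$ when this is not attained. The difference is immaterial. Composition with an increasing diffeomorphism of $]-\infty,\sup f[$ onto $\mathbb R$ then gives an admissible function with the same critical points.

(2.3) THEOREM (see [3]). – *An admissible function on a complete, weakly locally contractible metric space $X$ has at least $\operatorname{cat}X$ critical points.*

We recall the reason. Suppose that there are finitely many critical points, and put $f^b=\{f\le b\}$. The deformation theorem of [3] shows that $b\mapsto\operatorname{cat}_Xf^b$ increases across each level by at most the number of critical points at that level. The noncritical interval theorem of [3] deforms $X$ into $f^b$ for large $b$.

Next we describe spaces carrying functions with few critical points. For the correspondence between cones and critical points in the smooth case, see [2].

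Let $X$ and $A$ be non-empty, closed, bounded subsets of Banach spaces $E$ and $E'$, and let $\varphi:A\to X$ be a map. Give $E\times E'\times\mathbb R$ the sum norm, identify $X$ with $X\times\{0\}\times\{0\}$, and put
$$[a,t]=\big((1-t)\varphi(a),\ t(1-t)a,\ t\big),\qquad C_\varphi=X\cup\{[a,t]:a\in A,\ 0\le t\le1\}.$$
We call $C_\varphi$ the *metric cone* of $\varphi$ and $v=(0,0,1)$ its *vertex*. We write $t(u)$ for the last coordinate of $u$, and $r:C_\varphi\setminus\{v\}\to X$ for the retraction $r[a,t]=\varphi(a)$.

The open set $\{0<t<1\}$ is homeomorphic to $A\times\,]0,1[$. A sequence $(u_h)$ tends to $v$ if and only if $t(u_h)\to1$. It tends to $x\in X$ if and only if $t(u_h)\to0$ and $r(u_h)\to x$. So the topology of $C_\varphi$ does not depend on the embeddings, and is compatible with restriction to subspaces of $A$ and $X$. For compact $A$ and $X$ it is the quotient topology of the ordinary mapping cone.

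In general the two cones are homotopy equivalent. Indeed, let $\lambda:[0,1]\to[0,1]$ be equal to 0 on $[0,1/3]$ and to 1 on $[2/3,1]$. The formulas
$$\Lambda[a,t]=[a,\lambda(t)],\qquad\Lambda|_X=\mathrm{id}$$
define a map from $C_\varphi$ to the ordinary cone. Linear interpolation between $t$ and $\lambda(t)$ gives a homotopy which is continuous in each of the two topologies.

(2.4) DEFINITION. – A *tower of height* 1 is a point, which is its only vertex. A *tower of height* $m+1$ is a metric cone $C_\varphi$, where $\varphi:A\to X$, $X$ is a tower of height $m$ and $A$ is separable. Its vertices are $v$ and those of $X$. The spaces $A$ used in the successive steps are the *bases* of the tower.

Every non-empty Polish space can serve as a base: choose a bounded complete metric and embed it isometrically in a Banach space.

(2.5) PROPOSITION. – *A tower of height $m$ is bounded, complete, separable, path connected and of category at most $m$. In particular it is weakly locally contractible. If its bases are ANRs, it is an ANR.*

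PROOF. – We argue by induction. Boundedness, separability and path connectedness are clear. Suppose that $[a_h,t_h]$ converges in the ambient space, with $t_h\to t$. If $0<t<1$, then $(a_h)$ converges in $A$. If $t=0$, then $(\varphi(a_h))$ converges in $X$. If $t=1$, the limit is $v$. Thus $C_\varphi$ is closed.

The open sets $\{t<1\}$ and $\{t>0\}$ have $X$ and $\{v\}$, respectively, as strong deformation retracts. Hence $\operatorname{cat}C_\varphi\le\operatorname{cat}X+1$.

By [10], a metric space is an ANR if it has a closed strong deformation retract such that both this set and its complement are ANRs. If $X$ and $A$ are ANRs, this applies to the two open sets above. Their union is then an ANR. ■

(2.6) PROPOSITION. – *On a tower $X$ of height $m$ there exist a continuous $f:X\to[0,m-1]$ and $\sigma>0$ such that $f$ takes the values $0,\dots,m-1$ at the vertices and $|df|>\sigma$ elsewhere.*

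*In particular $f$ is admissible. If $\operatorname{cat}X=m$, it has exactly $m$ critical points.*

PROOF. – The case $m=1$ is trivial. Given $f$ and $\sigma$ on $X$, extend $f$ to a continuous function on $C_\varphi$ by
$$f'[a,t]=(1-t)f(\varphi(a))+tm .$$
Since $A$ and $X$ are bounded, there is $L>0$ such that, for $t'\le t$,
$$\|[a,t']-[a,t]\|\le L(t-t'),\qquad f'[a,t']\le f'[a,t]-(t-t').$$
Decreasing $\sigma$, we may assume $\sigma\le1/L$. The deformation $([a,t],s)\mapsto[a,t-s/L]$ gives $|df'|\ge\sigma$ on $\{0<t<1\}$.

Let $u\in X$ not be a vertex, and let $\mathcal H$ be a deformation of rate $\sigma$ for $f$ near $u$. For $w\in C_\varphi$ near $u$ and small $s$, put
$$\mathcal H'(w,s)=\begin{cases}[a,t-s/L]&\text{if }w=[a,t]\text{ and }s\le Lt,\\ \mathcal H\big(r(w),\,s-Lt(w)\big)&\text{if }s\ge Lt(w).\end{cases}$$
The formulas agree when $s=Lt(w)$, so $\mathcal H'$ is continuous. It moves $w$ by at most $s$ and lowers $f'$ by at least $\sigma s$. Thus $f'$ and $\sigma/2$ complete the induction.

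A sequence along which $|df|\to0$ eventually consists of vertices, so $f$ is admissible. The last assertion follows from Theorem (2.3). ■

(2.7) LEMMA. – *Let $Z$ be obtained from $[1,+\infty[$ by attaching, at each integer $j$, a metric space $Z_j$ at one of its points $z_j$. Let $X$ be path connected, $g:Z\to X$ a map and $k\ge2$. If $\operatorname{cat}(g|_{Z_j})\le k$ for all $j$, then $\operatorname{cat}g\le k$.*

PROOF. – Cover $Z_j$ by open sets $U_{j,1},\dots,U_{j,k}$ on which $g$ is null-homotopic. We may assume that $z_j\in U_{j,1}$, and remove $z_j$ from the other sets.

Add to $U_{j,1}$ the points of the half-line at distance less than $1/3$ from $j$. These enlarged sets form a first disjoint open family. A second consists of the $U_{j,2}$ and the intervals $]j,j+1[$. For each $l\ge3$ take the family $(U_{j,l})_j$. Now apply (b). ■

## 3. – Absolute neighbourhood retracts.

We begin with the upper estimate, which is essentially known [6]. We give a proof because our hypothesis concerns only categories relative to $X$.

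(3.1) THEOREM. – *Every non-empty separable ANR $X$ satisfies $\operatorname{cat}X\le2\kappa(X)-1$.*

PROOF. – We may assume that $k=\kappa(X)$ is finite. Both invariants are additive over components, so by [12] we may take for $X$ a connected countable simplicial complex. If $k=1$, its homotopy groups vanish and it is contractible. Let $k\ge2$, and fix a vertex $x_0$.

We choose inductively finite subcomplexes $x_0\in K_1\subseteq K_2\subseteq\cdots$ exhausting $X$. Given $K_i$, cover it by open sets $U_{i,1},\dots,U_{i,k}$ contractible in $X$. Take a compact subpolyhedron $P_i$ of $K_i$ with
$$K_i\setminus(U_{i,2}\cup\dots\cup U_{i,k})\subseteq P_i\subseteq U_{i,1}.$$
Let $h_i$ be a contraction of $P_i$ to $x_0$ in $X$, and let $K_{i+1}$ contain its image.

The projection $p:X\times[1,+\infty[\ \to X$ restricts to a homotopy equivalence on the telescope $T=\bigcup_iK_i\times[i,i+1]$. Put
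$$R=\bigcup_i\big(K_i\times\{i\}\big)\cup\bigcup_i\big(P_i\times[i,i+1]\big),\qquad W=\big(\{x_0\}\times[1,+\infty[\big)\cup\bigcup_i\big(K_{i+1}\times\{i\}\big).$$
Define $\rho:R\to W$ as the inclusion on each $K_i\times\{i\}$. For $x\in P_i$, let $\rho$ map $\{x\}\times[i,i+1]$ to the following path. It runs along $h_i(x,\cdot)$ at level $i$, then along $\{x_0\}\times[i,i+1]$, then backwards along $h_i(x,\cdot)$ at level $i+1$.

Cancelling each path against its reverse gives $p\circ\rho\simeq p|_R$. By Lemma (2.7), $\operatorname{cat}(p|_R)\le k$. Since $R$ is a subpolyhedron of $T$, the same bound holds on an open neighbourhood of $R$ in $T$.

The rest of $T$ is covered by the $k-1$ open sets
$$\bigcup_i\,(U_{i,l}\cap K_i)\times\,]i,i+1[\ ,\qquad 2\le l\le k,$$
on each of which $p$ is null-homotopic by (b). ■

We turn to the examples. Fix $n\ge1$. In this section cohomology has integer coefficients. We denote by $CB$ the ordinary cone on $B$ and by $SB=CB/B$ the suspension.

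By [1] there is a map $\alpha:S^{2n+1}\to U(n+1)$ which is the clutching function of a vector bundle over $S^{2n+2}$ whose class $c_{n+1}$ is $n!$ times a generator.

(3.2) DEFINITION. – Let $B$ be a non-empty countable CW complex, $\gamma:B\to S^{2n+1}$ a map and $0\le j\le n+1$. We set
$$Z_j(B,\gamma)=\mathbb CP^n\cup\big(CB\times\mathbb CP^{j-1}\big),$$
where $(b,z)\in B\times\mathbb CP^{j-1}$ is identified with $\alpha(\gamma(b))z\in\mathbb CP^n$, and $\mathbb CP^{-1}=\emptyset$. Identifying $(b,z)$ with $z$ instead, we obtain
$$Z_j^0(B)=\mathbb CP^n\cup\big(SB\times\mathbb CP^{j-1}\big)\subseteq SB\times\mathbb CP^n .$$

(3.3) LEMMA. – *The space $Z_j(B,\gamma)$ has the homotopy type of a tower of height $n+j+1$ whose bases are ANRs. If $\gamma$ is null-homotopic, then $Z_j(B,\gamma)\simeq Z^0_j(B)$. If $j\le n$, then $\operatorname{cat}Z_j^0(B)\le n+1$.*

PROOF. – The space $\mathbb CP^n$ is obtained from a point by attaching $n$ cells. Further, $Z_{i+1}(B,\gamma)$ is obtained from $Z_i(B,\gamma)$ by attaching the contractible complex $CB\times D^{2i}$ along the subcomplex
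$$(B\times D^{2i})\cup(CB\times S^{2i-1}).$$
Up to homotopy, each of these $n+j$ steps attaches a cone over a countable CW complex. By [12] that complex may be replaced by a countable locally finite polyhedron, which is a Polish ANR. Replacing ordinary cones with metric ones gives the first assertion.

The second holds because $U(n+1)$ is connected, so that the two attaching maps are homotopic.

For the third, put
$$F_i=\mathbb CP^i\cup\big(SB\times\mathbb CP^{\min\{i,j\}-1}\big),\qquad0\le i\le n .$$
Then $F_0$ is a point and $F_n=Z_j^0(B)$. We obtain $F_i$ by attaching to $F_{i-1}$ the cell $D^{2i}$ and, if $i\le j$, also $CB\times D^{2i-2}$. Both attaching maps take values in $F_{i-1}$. Up to homotopy we are adding at most two cones with disjoint interiors, so (b) gives $\operatorname{cat}F_i\le\operatorname{cat}F_{i-1}+1$. ■

Let $M$ be the telescope of self-maps of $S^{2n}$ of degrees $2,3,4,\dots$. It is a countable complex of dimension $2n+1$ whose reduced homology is $\mathbb Q$, in degree $2n$. Its only nonzero reduced cohomology group is therefore
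$$H^{2n+1}(M)=\operatorname{Ext}(\mathbb Q,\mathbb Z),$$
a nonzero rational vector space. Fix $\xi\ne0$ in this group. By Hopf's theorem there is a map $g:M\to S^{2n+1}$ which pulls the generator back to $\xi$.

Every compact subset of $M$ lies in a finite telescope, which is homotopy equivalent to $S^{2n}$. Hence *$g$ is null-homotopic on every compact set*.

(3.4) LEMMA. – *Let $Z_j=Z_j(M,g)$. The restriction $H^2(Z_j)\to H^2(\mathbb CP^n)$ is injective. There is $x\in H^2(Z_j)$ which restricts to a generator and satisfies $x^{n+j}\ne0$.*

PROOF. – Let $V$ be the vector bundle of rank $n+1$ over $SM$ with clutching function $\alpha\circ g$. Its Chern classes $c_1,\dots,c_n$ lie in trivial groups. By naturality, $c_{n+1}(V)$ is $\pm n!$ times the suspension of $\xi$, so it is not zero.

The projective bundle $P(V)$ is the union of two copies of $CM\times\mathbb CP^n$. Collapsing one of them to $\mathbb CP^n$ gives a homotopy equivalence $P(V)\to Z_{n+1}$.

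By the projective bundle theorem [9], $H^*(P(V))$ is a free $H^*(SM)$-module on $1,x,\dots,x^n$, where $x$ restricts to a generator on each fibre. Moreover $x^{n+1}=\pm c_{n+1}(V)$. Consequently
$$x^{n+j}=\pm\,c_{n+1}(V)\,x^{j-1}\ne0\quad\text{in }H^*(Z_{n+1}),\qquad1\le j\le n+1,$$
and of course $x^n\neq 0$.

The quotient $Z_{i+1}/Z_i$ is the $2i$-fold suspension of $SM$. Its reduced cohomology is concentrated in degree $2(n+i+1)$. It follows that
$$H^{2(n+j)}(Z_{n+1},Z_j)=0,\qquad H^2(Z_j,Z_0)=0 .$$
The first equality shows that $x^{n+j}$ remains nonzero on $Z_j$. The second gives the injectivity. ■

(3.5) THEOREM. – *Let $k$ and $m$ be integers with $2\le k\le m\le2k-1$. There is a connected, separable, complete metric ANR $X$ with*
$$\kappa(X)=k,\qquad\operatorname{cat}X=m .$$
*Every admissible function on $X$ has at least $m$ critical points, and one of them has exactly $m$.*

PROOF. – Put $n=k-1$ and $j=m-k$, so that $0\le j\le n$. By Lemma (3.3), there is a tower $X\simeq Z_j(M,g)$ of height $m$ with ANR bases. By Proposition (2.5), $X$ is a complete separable ANR with $\operatorname{cat}X\le m$. Lemma (3.4) and (c) give $\operatorname{cat}X\ge m$. Applied to the image of $\mathbb CP^n$, they also give $\kappa(X)\ge k$.

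A compact subset of $Z_j(M,g)$ projects into a finite subcomplex of $SM$. So it lies in $Z_j(B,g|_B)$ for some finite subcomplex $B$ of $M$. Since $g|_B$ is null-homotopic, this space has category at most $k$ by Lemma (3.3). Thus the inclusion of any compact subset of $X$ factors, up to homotopy, through a space of category at most $k$. By (d), $\kappa(X)\le k$.

The assertions on critical points follow from Theorem (2.3) and Proposition (2.6). ■

## 4. – Weakly locally contractible spaces.

We now show that no analogue of Theorem (3.1) holds in the generality of [4]. We shall attach cones which raise the category and leave $\kappa$ unchanged.

(4.1) LEMMA. – *Let $C_\varphi$ be the metric cone of $\varphi:A\to X$, where $X$ is path connected and $\kappa(X)\le k$, $k\ge2$. Suppose that $\varphi$ is null-homotopic on some neighbourhood of each compact subset of $A$. Then $\kappa(C_\varphi)\le k$.*

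PROOF. – Let $K\subseteq C_\varphi$ be compact. Take a non-empty compact $L\subseteq A$ containing every $a$ such that $[a,t]\in K$ for some $t\in[1/3,2/3]$. Let $h$ be a homotopy from $\varphi$ to a constant $x_0$, defined on a neighbourhood of $L$. The compact set
$$r\big(K\cap\{t\le1/3\}\big)\cup h\big(L\times[0,1]\big)$$
lies in a union $U=U_1\cup\dots\cup U_k$ of open sets contractible in $X$. We may assume that $x_0$ belongs to $U_1$ only. Choose an open $W\supseteq L$ with $h(W\times[0,1])\subseteq U$. Then
$$N=\big(r^{-1}(U)\cap\{t<1/3\}\big)\cup\{[a,t]:a\in W,\ 0<t<1\}\cup\{t>2/3\}$$
is an open neighbourhood of $K$.

The map $\Lambda$ of section 2 sends $N$ continuously into the ordinary cone of $\varphi|_W:W\to U$. By means of $h$, this cone is homotopy equivalent, relative to $U$, to the cone $U\vee SW$ of the constant map $x_0$. So the inclusion of $N$ factors up to homotopy through a map $U\vee SW\to C_\varphi$ which is the inclusion on $U$.

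This map is null-homotopic on each of the following $k$ open sets:

- the union of $U_1$ with $SW$ minus the vertex, which deforms onto $U_1$;
- the disjoint union of $U_2$ and $SW\setminus\{x_0\}$, by (b);
- the sets $U_3,\dots,U_k$.

They cover $U\vee SW$, hence $\operatorname{cat}_{C_\varphi}K\le k$. ■

The next lemma adapts the diagonal argument used in [16] to construct totally disconnected spaces of large dimension. We denote the Cantor set by $\Delta$.

(4.2) LEMMA. – *Let $Y$ be a compact metric space, $(K_i)$ a sequence of compact subsets and $\mathcal R$ a family of non-empty compact subsets. Suppose that every open set containing $\bigcup_iK_i$ contains a member of $\mathcal R$.*

*Then $\Delta$ is the union of disjoint sets $\Delta_i$ such that*
$$A=\bigcup_iK_i\times\Delta_i$$
*is a non-empty, $\sigma$-compact Polish space, and every open subset of $Y\times\Delta$ containing $A$ contains $R\times\{\tau\}$ for some $R\in\mathcal R$ and $\tau\in\Delta$.*

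PROOF. – Let $\mathcal F$ be the family of the closed subsets of $Y\times\Delta$ which meet all the sets $R\times\{\tau\}$. It is non-empty and closed for the Hausdorff metric, hence compact. So there is a continuous surjection $\tau\mapsto F_\tau$ of $\Delta$ onto $\mathcal F$. The sets
$$D_i=\{\tau\in\Delta:\ F_\tau\cap(K_i\times\{\tau\})\ne\emptyset\}$$
are closed. They cover $\Delta$. Otherwise, for some $\tau$, the open set $\{y:(y,\tau)\notin F_\tau\}$ would contain all the $K_i$. It would then contain a member of $\mathcal R$, contrary to $F_\tau\in\mathcal F$.

Put $\Delta_i=D_i\setminus\bigcup_{l<i}D_l$. These sets are $\sigma$-compact. Hence so are $A$ and its complement $\bigcup_i(Y\setminus K_i)\times\Delta_i$. Thus $A$ is a $G_\delta$ in a compact metric space, and is Polish.

By construction $A$ meets every $F_\tau$. So a closed set disjoint from $A$ does not belong to $\mathcal F$, which is the last assertion. ■

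(4.3) THEOREM. – *Let $k\ge2$ be an integer and let $k\le m\le\infty$. There is a path connected, separable, complete, weakly locally contractible metric space $X$ with*
$$\kappa(X)=k,\qquad\operatorname{cat}X=m .$$
*Admissible functions on $X$ exist, and the least number of their critical points is $m$.*

PROOF. – We first construct, for each finite $m\ge k$, a compact metrizable space $Y$ with a free involution $y\mapsto-y$, and a subspace $X$ of the quotient $Y/\pm$. With $\pi:Y\to Y/\pm$ the projection, they will have the following properties:

(i) $X$ is $\sigma$-compact and homeomorphic to a tower of height $m$;

(ii) $\kappa(X)\le k$, and $X$ contains a copy of $\mathbb RP^{k-1}$ over which $\pi$ is the covering by $S^{k-1}$;

(iii) every open subset of $Y$ containing $\pi^{-1}(X)$ contains the image of an odd map $S^{m-1}\to Y$.

For $m=k$ take $Y=S^{k-1}$ and $X=\mathbb RP^{k-1}$.

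Suppose $Y$ and $X$ are given for some $m$. By (i) we can write $\pi^{-1}(X)=\bigcup_iK_i$, where $K_i$ is compact and $\pi(K_i)$ lies in an open subset $V_i$ of $X$ contractible in $X$. Apply Lemma (4.2), taking for $\mathcal R$ the images of the odd maps $S^{m-1}\to Y$. We obtain $A\subseteq Y\times\Delta$. Put
$$\varphi:A\to X,\quad\varphi(y,\tau)=\pi(y),\qquad X'=C_\varphi .$$

Let $Y'$ be obtained by attaching to $Y$ two cones over $Y\times\Delta$, by the maps $(y,\tau)\mapsto y$ and $(y,\tau)\mapsto-y$. Write their points as $[w,t]_+$ and $[w,t]_-$. Exchanging these points extends the involution freely to the compact metrizable space $Y'$. The quotient $Y'/\pm$ is the mapping cone of $Y\times\Delta\to Y/\pm$, and contains $X'$ as a subspace. Property (i) is clear for $X'$.

To prove (ii), let $L\subseteq A$ be compact and let $\tau\in\Delta_i$. The part of $A$ lying over $\tau$ is $K_i\times\{\tau\}$. So the projection on $\Delta$ of the compact set $L\setminus\varphi^{-1}(V_i)$ misses $\tau$, and hence misses an open and closed neighbourhood of $\tau$. By compactness, $\Delta$ has a finite partition into open and closed sets $Q_l$ such that
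$$\varphi\big(L\cap(Y\times Q_l)\big)\subseteq V_{i_l}$$
for suitable indices $i_l$. The sets $\varphi^{-1}(V_{i_l})\cap(Y\times Q_l)$ are disjoint, open in $A$, and cover $L$. By (b), $\varphi$ is null-homotopic on their union. Lemma (4.1) gives $\kappa(X')\le k$.

To prove (iii), let $U\subseteq Y'$ be an open set containing the preimage of $X'$. We may assume $U=-U$. The set
$$\{w\in Y\times\Delta:\ [w,t]_+\in U\text{ for all }t\in[0,1]\}$$
is open and contains $A$. By Lemma (4.2) it contains $\rho(S^{m-1})\times\{\tau\}$ for some odd map $\rho$ and some $\tau$. Regard the upper hemisphere of $S^m$ as the cone on $S^{m-1}$, and map it into $U$ by
$$[z,t]\mapsto[(\rho(z),\tau),t]_+ .$$
This map is odd on the equator, so it extends to an odd map $S^m\to U$. The induction is complete.

Now let $Y$ and $X$ satisfy (i)–(iii), and give $X$ the metric of the tower. The class of the covering in $H^1(X;\mathbb Z/2)$ has nonzero $(k-1)$-th power on $\mathbb RP^{k-1}$. Thus $\kappa(X)=k$.

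Suppose that $X$ is covered by $l$ non-empty open sets contractible in $X$. The covering is trivial over each of them. So their preimages have the form $O_i\cup(-O_i)$, with $O_i$ open in $\pi^{-1}(X)$ and disjoint from $-O_i$. Choose an invariant metric $d$ on $Y$ and put
$$\theta_i(y)=d(y,-O_i)-d(y,O_i),\qquad1\le i\le l .$$
The map $\theta:Y\to\mathbb R^l$ is odd and does not vanish on $\pi^{-1}(X)$. Applying (iii) to $\{\theta\ne0\}$, we obtain an odd map $S^{m-1}\to\mathbb R^l\setminus\{0\}$. The Borsuk-Ulam theorem gives $l\ge m$. Propositions (2.5) and (2.6) and Theorem (2.3) now settle the case of finite $m$.

Finally let $m=\infty$. For $j\ge1$ let $X_j$ be the tower just constructed with category $k+j$, and $f_j$ the function of Proposition (2.6). Attach $X_j$ to $[1,+\infty[$ by identifying its first vertex with $j$. Distances between different pieces are measured through the attaching points. The resulting space $X$ is path connected, separable, complete and weakly locally contractible.

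Each $X_j$ is a retract of $X$, so $\operatorname{cat}X=\infty$ and $\kappa(X)\ge k$. Given a compact $K\subseteq X$, choose in each $X_j$ an open neighbourhood $U_j$ of $(K\cap X_j)\cup\{j\}$ whose inclusion has category at most $k$. Lemma (2.7), applied to the union of the half-line with the $U_j$, gives $\operatorname{cat}_XK\le k$.

Define $f(s)=s$ on the half-line and $f=j+f_j$ on $X_j$. Each sublevel set lies in the union of a compact interval with finitely many $X_j$. A sequence with $f$ bounded and $|df|\to0$ therefore lies eventually in the union of that interval with finitely many vertices. Thus $f$ is admissible. By Theorem (2.3), every admissible function on $X$ has infinitely many critical points. ■

(4.4) REMARK. – For finite $m$, the optimal functions in Theorems (3.5) and (4.3) have the $m$ distinct critical values $0,\dots,m-1$. The minimax scheme of [4, Theorem (3.7)] defines only $k$ values, so it misses at least $m-k$ of them. For $m=\infty$, every admissible function has infinitely many critical points, although hypothesis (c) of [4, Theorem (3.10)] fails.

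## 5. – Complexes of finite type.

In this section we transfer the examples of section 3 to complexes of *finite type*, that is, with finitely many cells in each dimension. On such a complex an ordinary cohomology class which vanishes on all compact sets is zero. Cup products therefore no longer detect the gap directly. As in [14], we use phantom maps defined on the suspension of an Eilenberg-Mac Lane space.

Let $N$ be a connected finite complex. A map $B\to B'$ of spaces of CW type will be called an *$N$-equivalence* if it induces a weak homotopy equivalence $\operatorname{Map}(B',N)\to\operatorname{Map}(B,N)$. Such maps are preserved by homotopy pushouts and by products with a finite complex.

We need two results of Miller and Zabrodsky [11, 18]:

- the pointed mapping space $\operatorname{Map}_*(K(G,1),N)$ is weakly contractible for every locally finite group $G$;
- a principal fibration with connected base and connected fibre $F$ is an $N$-equivalence if $\operatorname{Map}_*(F,N)$ is weakly contractible.

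Applied to path fibrations, they show inductively that $\operatorname{Map}_*(K(\mathbb Q/\mathbb Z,q),N)$ is weakly contractible for all $q\ge1$. The fibre of $K(\mathbb Z,q)\to K(\mathbb Q,q)$ is $K(\mathbb Q/\mathbb Z,q-1)$, which gives the following known fact.

(5.1) PROPOSITION. – *For $q\ge2$, the map $K(\mathbb Z,q)\to K(\mathbb Q,q)$ is an $N$-equivalence for every connected finite complex $N$.*

We write $Z_{(p)}$ for the localization at a prime $p$ of a simply connected space $Z$ (see [8]). The case $k=2$ of the next theorem is due to Roitberg [14].

(5.2) THEOREM. – *Let $3\le k\le m\le2k-1$. There exist simply connected CW complexes $Z$ and $Z'$ of finite type such that:*

*(a) $\operatorname{cat}Z=m$ and $\operatorname{cat}Z'=k$;*

*(b) $Z$ is an increasing union of finite subcomplexes of category $k$;*

*(c) $Z_{(p)}\simeq Z'_{(p)}$ for every prime $p$.*

PROOF. – Put $n=k-1\ge2$ and $j=m-k$. If $j=0$, take $Z=Z'=\mathbb CP^n$. Assume $j\ge1$.

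We first specify the class $\xi$ of section 3. Let $G=\big(\prod_p\mathbb Z_{(p)}\big)/\mathbb Z$. This group is nonzero. It is divisible, because $\mathbb Z\to\prod_p\mathbb Z_{(p)}$ is onto modulo every prime. Hence $\operatorname{Hom}(\mathbb Q,G)\ne0$. The exact sequence
$$0\to\operatorname{Hom}(\mathbb Q,G)\to\operatorname{Ext}(\mathbb Q,\mathbb Z)\to\prod_p\operatorname{Ext}(\mathbb Q,\mathbb Z_{(p)})$$
provides $\xi\ne0$ whose image in $H^{2n+1}(M;\mathbb Z_{(p)})$ vanishes for all $p$. Let $g:M\to S^{2n+1}$ correspond to $\xi$. Since $\dim M=2n+1$, the composition of $g$ with $S^{2n+1}\to S^{2n+1}_{(p)}$ is null-homotopic for all $p$.

Let $B$ be the suspension of a model of finite type of $K(\mathbb Z,2n-1)$. Since $2n-1$ is odd, $K(\mathbb Q,2n-1)$ is a rational sphere, and its suspension is homotopy equivalent to $M$. By Proposition (5.1) we obtain a map $u:B\to M$ which is an $N$-equivalence for every connected finite $N$. Put
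$$Z=Z_j(B,g\circ u),\qquad Z'=Z_j^0(B).$$
After a cellular approximation of the attaching map [7], both are simply connected CW complexes of finite type. The space $Z$ is the homotopy pushout of
$$\mathbb CP^n\longleftarrow B\times\mathbb CP^{j-1}\longrightarrow\mathbb CP^{j-1}.$$
So $u$ induces a map $\bar u:Z\to Z_j(M,g)$ which is the identity on $\mathbb CP^n$ and is an $N$-equivalence for all these $N$.

Lemma (3.3) gives $\operatorname{cat}Z\le m$ and $\operatorname{cat}Z'\le k$. The second is an equality, as $Z'$ retracts onto $\mathbb CP^n$.

Suppose that $\operatorname{cat}Z\le m-1=n+j$, and let $x$ be the class of Lemma (3.4). The line bundle over $Z$ with Chern class $\bar u^*x$ is trivial on $n+j$ open sets covering $Z$. By a partition of unity it embeds in the trivial bundle of rank $n+j$. Hence $\bar u^*x=\psi^*y$ for a map $\psi:Z\to N=\mathbb CP^{n+j-1}$ and a generator $y$ of $H^2(N)$.

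Since $\bar u$ is an $N$-equivalence, $\psi\simeq\psi'\circ\bar u$ for some $\psi':Z_j(M,g)\to N$. The classes $\psi'^*y$ and $x$ agree on $\mathbb CP^n$, so they are equal by Lemma (3.4). Then $x^{n+j}=0$, contrary to the same lemma. This proves (a).

Let $B_q$ be the $q$-skeleton of $B$. The finite complexes $Z_j(B_q,g\circ u|_{B_q})$ exhaust $Z$. Their category is at most $k$ by Lemma (3.3), because $g$ is null-homotopic on compact sets. It is at least $k$, because $\bar u^*x^n$ is nonzero on $\mathbb CP^n$. This proves (b).

Finally let $e:\mathbb CP^n\to\mathbb CP^n_{(p)}$ be the localization map. Since its target is $p$-local, the map
$$S^{2n+1}\times\mathbb CP^{j-1}\to\mathbb CP^n_{(p)},\qquad(s,z)\mapsto e(\alpha(s)z),$$
factors up to homotopy through $S^{2n+1}_{(p)}\times\mathbb CP^{j-1}$. By the choice of $g$, the attaching maps of $Z$ and $Z'$ become homotopic after composition with $e$.

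Attaching $CB\times\mathbb CP^{j-1}$ to $\mathbb CP^n_{(p)}$ by these two compositions thus gives homotopy equivalent, simply connected spaces. By the Mayer-Vietoris sequence, the natural maps from $Z$ and $Z'$ to these spaces induce isomorphisms in homology with coefficients in $\mathbb Z_{(p)}$. This proves (c). ■
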